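# Convex Risk Minimization with a Reject Option: The Dimension of the Set of Slow Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A discriminant function fitted with a smooth convex loss gives a classifier with reject option for every rejection cost, through the choice of a threshold. Known fast rates assume a margin condition at the cost in use. We ask instead at how many costs a single distribution can be slow. For a convex class with entropy exponent $p$ that contains the surrogate risk minimizer, we find the best exponent in the excess risk bound that holds outside a set of costs of $\alpha$-dimensional Hausdorff measure zero. It exceeds the exponent given by a margin condition of order $\alpha$ exactly when $p<\alpha/(1+\alpha)$. The empirical risk minimizer does better than any such bound implies. For $p<2$, almost surely, its excess risk is of order $n^{-(1+\alpha)/(2+p)}$, up to logarithms, outside such a null set. In the worst case, no method has exceptional sets of smaller dimension. The upper bounds require neither a margin condition nor a condition on the distribution of the covariates.

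**Keywords:** classification, convex surrogate loss, empirical risk minimization, Hausdorff dimension, margin condition, reject option

## 1. Introduction

Let $(X_1,Y_1),(X_2,Y_2),\ldots$ be independent copies of a pair $(X,Y)\in\mathcal X\times\{-1,1\}$, and write $\eta(X)=\mathbb P(Y=1|X)$. A rule $g:\mathcal X\to\{-1,0,1\}$ either predicts a label or, by returning $0$, declines to do so. If an error costs $1$ and a rejection costs $d<1/2$, the risk is

$$R_d(g)=\mathbb P\{g(X)=-Y\}+d\,\mathbb P\{g(X)=0\}.$$

The best rule rejects when $d\le\eta\le1-d$ and otherwise predicts the more likely label. We write $\Delta R_d(g)=R_d(g)-\inf R_d$.

A standard approach is to choose a convex loss $\phi$, let $\hat f_n$ minimize $Q_n(f)=n^{-1}\sum_{i\le n}\phi(Y_if(X_i))$ over a convex class $\mathcal F$, and use the rule $C(\hat f_n,\delta)$, where

$$C(f,\delta)=1\{f>\delta\}-1\{f<-\delta\}.$$

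Let $Q(f)=\mathbb E\phi(Yf(X))$ and $\Delta Q(f)=Q(f)-\inf Q$. Yuan and Wegkamp (2010) identified the threshold $\delta_d$ that belongs to the cost $d$. Extending Zhang (2004) and Bartlett, Jordan and McAuliffe (2006), they also proved bounds of the form

$$\Delta R_d[C(f,\delta_d)]\le K[\Delta Q(f)]^{\tau}. \tag{1}$$

For the least squares, exponential and logistic losses, $\tau=1/2$ in general. This improves to $\tau=(1+\alpha)/(2+\alpha)$ under the margin condition of Herbei and Wegkamp (2006),

$$\mathbb P\{|\eta(X)-z|\le t\}\le At^\alpha\qquad\text{for } z\in\{d,1-d\}\text{ and } t>0. \tag{2}$$

For these losses $\hat f_n$ does not depend on $d$. One distribution and one sequence of fitted functions therefore produce a continuum of learning curves, one for each cost. How many of these curves can be slow?

We answer this in two steps, for $0<\alpha\le1$ and for a convex class of entropy $O(u^{-p})$ that contains the minimizer of $Q$. First, outside a set of costs of $\alpha$-dimensional Hausdorff measure zero, (1) holds for all $f\in\mathcal F$, up to a logarithmic factor, with

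$$\tau(\alpha,p)=(1+\alpha)\frac{1-q}{2-q},\qquad q=\min\Big\{p,\frac{\alpha}{1+\alpha}\Big\}. \tag{3}$$

Second, for $p<2$ the sequence $\hat f_n$ behaves as though the exponent were $(1+\alpha)/2$. In particular, at Lebesgue almost every cost, the excess risk attains the rate $n^{-2/(2+p)}$ of the surrogate risk, up to logarithms. Both exponents are best possible.

Earlier work concerns a fixed cost, the worst cost, or an average over costs. At a fixed cost, smooth and strongly convex losses cannot improve on $\tau=1/2$ uniformly over distributions (Frongillo and Waggoner, 2021; Mao, Mohri and Zhong, 2024). Linear bounds are obtained by tailoring the loss to that cost (Bartlett and Wegkamp, 2008; Mohri and Zhong, 2026). For ordinary classification under a margin condition, Audibert and Tsybakov (2007) showed that the minimax rate for entropy exponent $p$ is $n^{-(1+\alpha)/(2+\alpha+p)}$. They removed $\alpha$ from the denominator for Hölder classes by assuming that $X$ has a density bounded away from zero on a regular support. Our rate has no $\alpha$ in the denominator and needs neither assumption. In exchange it excludes a small set of costs, which depends on the distribution.

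Predictors that serve all costs at the worst-case rate $n^{-1/2}$ are studied by Gibbs and Tibshirani (2025) and Okoroafor (2026). Closest to our starting point is the representation of Schervish (1989), by which $\Delta Q(f)$ is an average of excess risks over costs. It shows that a single $f$ is good at most costs. The bad costs move with $f$, however, and our task is to control them for a whole class, or a whole sequence of estimators, at once.

Section 2 states the assumptions. Section 3 treats the bound (1), and Section 4 treats empirical risk minimizers and the lower bound for arbitrary methods. Section 5 covers unequal misclassification costs. The proofs are collected in Section 6.

## 2. Thresholds and Exceptional Costs

All discriminant functions take values in a fixed interval $[-B,B]$. The loss $\phi$ is convex and differentiable. Its restriction to $[-B,B]$ is assumed to be nonincreasing and twice continuously differentiable, with $\phi''\ge c>0$. Put

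$$\psi(z)=\frac{\phi'(-z)}{\phi'(z)+\phi'(-z)},\qquad d_0=\psi(-B).$$

Then $\psi(-z)=1-\psi(z)$, and $\psi'$ is continuous and positive. Hence $\psi$ is a bi-Lipschitz map of $[-B,B]$ onto $[d_0,1-d_0]$. We consider costs $d\in(d_0,1/2)$, for which the threshold of Yuan and Wegkamp (2010, Theorem 1) is the solution of $\psi(-\delta_d)=d$.

We assume that $\eta$ takes values in $[d_0,1-d_0]$. The derivative of $z\mapsto\eta\phi(z)+(1-\eta)\phi(-z)$ vanishes at $f^*=\psi^{-1}(\eta)$, so $f^*$ minimizes $Q$. Taylor's formula gives

$$\frac c2\|f-f^*\|^2\le\Delta Q(f)\le K\|f-f^*\|^2, \tag{4}$$

where $\|\cdot\|$ is the norm of $L_2(P)$ and $P$ is the law of $X$.

The least squares and squared hinge losses qualify with $B=1$. For them $d_0=0$ and $\delta_d=1-2d$, so neither $\eta$ nor $d$ is restricted. The exponential and logistic losses qualify with any $B$. The modified hinge loss serves only one cost, so our question does not arise for it. The distance weighted discrimination loss has a linear piece and is not covered.

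Let $\mathcal H^\alpha$ denote $\alpha$-dimensional Hausdorff measure and $\dim$ the Hausdorff dimension. A statement that holds for $\mathcal H^\alpha$-almost every cost fails on a set of dimension at most $\alpha$. The measure $\mathcal H^1$ is Lebesgue measure.

We write $N(u,L,\mathcal F)$ for the least number of balls of radius $u$ in the norm $L$, centered in $\mathcal F$, that cover $\mathcal F$. The class has *entropy exponent $p$ in $L$* if, for some $A$,

$$\log N(u,L,\mathcal F)\le Au^{-p}\qquad\text{for all }u>0. \tag{5}$$

The letters $K$ and $\kappa$ denote positive constants that may change from line to line.

## 3. Excess Risk

For the least squares loss and $|f|\le1$, the integral of $\Delta R_d[C(f,\delta_d)]$ over $0<d<1/2$ equals $\Delta Q(f)/8$. One might therefore hope that (1) holds with $\tau=1$ at almost every cost. How close one can come depends on the size of the class.

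**Theorem 1** *Let $\mathcal F$ be convex, contain $f^*$, and have entropy exponent $p>0$ in $L_2(P)$. Let $0<\alpha\le1$. For $\mathcal H^\alpha$-almost every cost $d$ there is a finite $K_d$ such that, for all $f\in\mathcal F$,*

$$\Delta R_d[C(f,\delta_d)]\le K_d\,[\Delta Q(f)]^{\tau(\alpha,p)}\log^2\Big(2+\frac1{\Delta Q(f)}\Big).$$

The right-hand side is read as $0$ when $\Delta Q(f)=0$. The exceptional set and $K_d$ depend on the distribution and on $\mathcal F$, but not on $f$.

When $p\ge\alpha/(1+\alpha)$, the exponent is $(1+\alpha)/(2+\alpha)$. This case only combines the known bound with the classical fact that (2) holds at $\mathcal H^\alpha$-almost every cost. When $p<\alpha/(1+\alpha)$, the exponent is strictly larger. At Lebesgue almost every cost, it is $(2-2p)/(2-p)$ for $p<1/2$ and $2/3$ otherwise.

To discuss sharpness, say that $\mathcal F$ is *limited to $\tau$* at $d$ if there are $\kappa>0$ and $f_k\in\mathcal F$ with $0<\Delta Q(f_k)\to0$ and $\Delta R_d[C(f_k,\delta_d)]\ge\kappa[\Delta Q(f_k)]^\tau$.

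**Theorem 2** *For every $0<\alpha\le1$ there are a distribution satisfying (2) at every cost, and a set $D$ of costs with $\mathcal H^\alpha(D)>0$, for which the following classes containing $f^*$ exist.*

*(a) For every $p>0$, a convex class with entropy exponent $p$ in $L_\infty$ that is limited to $\tau(\alpha,p)$ at every $d\in D$.*

*(b) A nonconvex class with $N(u,L_\infty,\mathcal F)=O(u^{-\alpha})$ that is limited to $(1+\alpha)/(2+\alpha)$ at every $d\in D$.*

*(c) For each single $d\in D$, a convex class with $\log N(u,L_\infty,\mathcal F)=O(\log^2(1/u))$ that is limited to $(1+\alpha)/(2+\alpha)$ at $d$.*

Part (a) shows that (3) is exact. By (b), the improvement in Theorem 1 can fail without convexity, even for very small classes. By (c), it does not follow from the margin condition at an individual cost.

Letting $p\to0$ along a sequence in Theorem 1 gives a nearly linear bound.

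**Corollary 3** *Let $\mathcal F$ be convex, contain $f^*$, and have entropy exponent $p$ in $L_2(P)$ for every $p>0$. For Lebesgue almost every cost $d$ and every $\varepsilon>0$, there is a finite $K_{d,\varepsilon}$ with*

$$\Delta R_d[C(f,\delta_d)]\le K_{d,\varepsilon}[\Delta Q(f)]^{1-\varepsilon}\qquad\text{for all }f\in\mathcal F.$$

An example is a ball in the reproducing kernel Hilbert space of a Gaussian kernel on a cube. Its entropy in $L_\infty$ is bounded by a power of $\log(1/u)$ (Zhou, 2002), so the corollary applies whatever the law of $X$.

## 4. Rates of Convergence for Empirical Risk Minimizers

We now allow approximation error, and allow the class to change whenever the sample size doubles. Let $\mathcal F_1,\mathcal F_2,\ldots$ be convex classes. For $n$ in the block $\mathcal N_k=\{2^k,\ldots,2^{k+1}-1\}$, let $\hat f_n$ minimize $Q_n$ over $\mathcal F_k$. We assume that minimizers exist. Ties may be broken by any measurable function of the first $n$ observations. Put

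$$\Gamma_n=\sup_{f\in\mathcal F_k}\big\{\Delta Q(f)-2[Q_n(f)-Q_n(f^*)]\big\},\qquad n\in\mathcal N_k.$$

This is the quantity controlled by the usual proofs of fast rates for $\Delta Q(\hat f_n)$.

**Theorem 4** *Suppose that $r_k\to0$ and that, for all $k$,*

$$\inf_{f\in\mathcal F_k}\Delta Q(f)\le r_k^2,\qquad\max_{n\in\mathcal N_k}\mathbb E\Gamma_n\le r_k^2,\qquad k+\log N(r_k,L_\infty,\mathcal F_k)\le2^kr_k^2. \tag{6}$$

*Then*

$$\mathbb E\Big[2^{-k}\sum_{i\le2^k}\max_{n\in\mathcal N_k}(\hat f_n-f^*)^2(X_i)\Big]\le Kk^2r_k^2. \tag{7}$$

*Moreover, with probability one, for every $0<\alpha\le1$ and $\mathcal H^\alpha$-almost every cost $d$,*

$$\max_{n\in\mathcal N_k}\Delta R_d[C(\hat f_n,\delta_d)]=O\big(k^4r_k^{1+\alpha}\big). \tag{8}$$

The surrogate rate $r_k^2$ is raised to the power $(1+\alpha)/2$, which exceeds $\tau(\alpha,p)$ for every $p>0$. By Theorem 2, no bound of the form (1) can give this in general. It comes instead from the maximal inequality (7), which says that the pointwise largest error of the $2^k$ minimizers in a block is only logarithmically larger than the error bound for one of them.

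### 4.1 Classes of Growing Size

The first consequence is the counterpart of Corollary 19 of Yuan and Wegkamp (2010).

**Corollary 5** *For $n\in\mathcal N_k$ let*

$$\varepsilon_n=\inf_{f\in\mathcal F_k}\Delta Q(f)+\frac{\log\{nN(2^{-k},L_\infty,\mathcal F_k)\}}n,$$

*and suppose that $\varepsilon_n\to0$. With probability one, for every $0<\alpha\le1$ and $\mathcal H^\alpha$-almost every cost $d$,*

$$\Delta R_d[C(\hat f_n,\delta_d)]=O\big(\varepsilon_n^{(1+\alpha)/2}\log^4n\big).$$

The earlier result has exponent $1/2$ without a margin condition and $(1+\alpha)/(2+\alpha)$ with one.

### 4.2 Classes of Polynomial Entropy

For rules $\hat g_{n,d}$ computed from the first $n$ observations, define the rate exponent at the cost $d$ by

$$\gamma(d)=\liminf_{n\to\infty}\frac{-\log\Delta R_d(\hat g_{n,d})}{\log n}.$$

**Corollary 6** *Let $\mathcal F_k=\mathcal F$ be convex, contain $f^*$, and have entropy exponent $p\in(0,2)$ in $L_\infty$. With probability one, for every $0<\alpha\le1$ and $\mathcal H^\alpha$-almost every cost $d$,*

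$$\Delta R_d[C(\hat f_n,\delta_d)]=O\big(n^{-(1+\alpha)/(2+p)}\log^4n\big).$$

*In particular, the rules $C(\hat f_n,\delta_d)$ almost surely satisfy*

$$\dim\Big\{d:\gamma(d)\le\frac{1+\alpha}{2+p}\Big\}\le\alpha\qquad\text{for all }0\le\alpha\le1. \tag{9}$$

A Hölder ball of smoothness $s>m/2$ on $[0,1]^m$ has $p=m/s$. The rate is then $n^{-s(1+\alpha)/(2s+m)}$ up to logarithms. This is the rate that Audibert and Tsybakov (2007) obtain from their margin and strong density conditions together. Here the law of $X$ may even be singular.

The bound (9) cannot be lowered, even by a method that is refitted for each cost.

**Theorem 7** *For every $p\in(0,2)$ there are a law $P$ and a convex class $\mathcal F$ with entropy exponent $p$ in $L_\infty$ with the following property. For any rules $\hat g_{n,d}(x)$, jointly measurable in the data, $d$ and $x$, there is an $f^*\in\mathcal F$ under which, almost surely,*

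$$\dim\Big\{d:\gamma(d)\le\frac{1+\alpha}{2+p}\Big\}\ge\alpha\qquad\text{for all }0<\alpha\le1.$$

*For $\alpha=1$ the set has positive Lebesgue measure.*

Applied to the empirical risk minimizer, this gives a single distribution for which (9) is an equality for all $0<\alpha\le1$. We do not claim that the logarithmic factors in our upper bounds are optimal.

## 5. Asymmetric Loss

Suppose that predicting $1$ when $Y=-1$ costs $\theta\le1$, while the other error still costs $1$. For $d_0<d<\theta/(1+\theta)$, the best rule rejects when $d\le\eta\le1-d/\theta$. The corresponding rule based on $f$ is

$$1\{f>\psi^{-1}(1-d/\theta)\}-1\{f<-\delta_d\}.$$

**Theorem 8** *For every $\theta\in(0,1]$, Theorems 1 and 4 and Corollaries 3, 5 and 6 hold for this rule and its excess asymmetric risk, with $d$ ranging over $(d_0,\theta/(1+\theta))$. The events of probability one do not depend on $\theta$.*

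## 6. Proofs

Given $X$, the risk of a rule $g$ is $d+(\eta-d)1\{g=-1\}+(1-d-\eta)1\{g=1\}$. As in Herbei and Wegkamp (2006), this gives

$$\Delta R_d(g)=\mathbb E\big[|\eta-d|\,\big|1\{g=-1\}-1\{\eta<d\}\big|\big]+\mathbb E\big[|\eta-1+d|\,\big|1\{g=1\}-1\{\eta>1-d\}\big|\big]. \tag{10}$$

For a probability measure $\nu$ on $\mathcal X$, a function $h$ and $z\in\mathbb R$, define

$$T_z(h;\nu)=\int|h|\,1\{|f^*-z|\le|h|\}\,d\nu,\qquad T_z(h)=T_z(h;P).$$

This is nondecreasing in $|h|$, and

$$T_z(h;\nu)\le T_{z'}(|h|+s;\nu)\qquad\text{if }|z-z'|\le s. \tag{11}$$

If $z$ lies between $f(x)$ and $f^*(x)$, then $|f^*(x)-z|\le|f(x)-f^*(x)|$. Since $\psi$ is Lipschitz, (10) yields

$$\Delta R_d[C(f,\delta_d)]\le K\{T_{\delta_d}(f-f^*)+T_{-\delta_d}(f-f^*)\}. \tag{12}$$

The maps $d\mapsto\pm\delta_d$ are bi-Lipschitz, so they and their inverses preserve $\mathcal H^\alpha$-null sets. For the upper bounds it therefore suffices to bound $T_z$ for $\mathcal H^\alpha$-almost every $z\in[-B,B]$.

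The first lemma combines the averaging idea of Schervish (1989) with a covering argument familiar from multifractal analysis (see, e.g., Jaffard, 2000).

**Lemma 9** *Let $\nu_k$ be probability measures, $G_k\ge0$ functions, and $w_k,s_k>0$ numbers, with $s_k\to0$ and*

$$\sum_k\frac1{w_ks_k^2}\int(G_k+s_k)^2d\nu_k<\infty.$$

*For every $0<\alpha\le1$ and $\mathcal H^\alpha$-almost every $z$, we have $T_z(G_k;\nu_k)\le w_ks_k^{1+\alpha}$ for all large $k$.*

**Proof.** Partition $\mathbb R$ into intervals of length $s_k$. Let $M_k$ be the number of them containing a point at which the $k$th inequality fails. By (11), $T_z(G_k+s_k;\nu_k)>w_ks_k^{1+\alpha}$ throughout each such interval. Fubini's theorem gives

$$M_kw_ks_k^{2+\alpha}\le\int_{\mathbb R}T_z(G_k+s_k;\nu_k)\,dz=2\int(G_k+s_k)^2d\nu_k.$$

Thus $\sum_kM_ks_k^\alpha<\infty$. For every $k_0$, the points with infinitely many failures are covered by the counted intervals with $k\ge k_0$. Letting $k_0\to\infty$ shows that they form an $\mathcal H^\alpha$-null set. ∎

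The second lemma shows that small balls in a convex class have small envelopes. The volume comparison in its proof goes back to Mityagin (1961) and Dudley (1967).

**Lemma 10** *Let $H\subset L_2(P)$ be convex, contain $0$, and have entropy exponent $p<1$ in $L_2(P)$. For every $0<r\le1$ there is a function $G$ with $\|G\|\le Kr^{2(1-p)/(2-p)}$ such that each $h\in H$ with $\|h\|\le r$ satisfies $|h|\le G$ almost surely. The constant $K$ does not depend on $r$.*

**Proof.** Start from $V_0=\{0\}$. Given $V_m$, put $\sigma_m=\sup_{h\in H}\operatorname{dist}(h,V_m)$. Choose $h_{m+1}\in H$ at distance at least $\sigma_m/2$ from $V_m$, and let $V_{m+1}$ be spanned by $V_m$ and $h_{m+1}$. The sequence $\sigma_m$ is nonincreasing.

Suppose that $m\ge1$ and $\sigma_m>0$. The simplex with vertices $0,h_1,\ldots,h_m$ lies in $H$ by convexity, and its $m$-dimensional volume is at least $(\sigma_m/2)^m/m!$. By (5), it is covered by at most $e^m$ balls of radius $u=(A/m)^{1/p}$. Each ball meets $V_m$ in a set of volume at most $(2\pi e/m)^{m/2}u^m$. Using $m!\le m^m$, we obtain

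$$\sigma_m\le Km^{1/2-1/p},$$

which also holds trivially if $\sigma_m=0$.

Let $v_m$ be the square root of the sum of squares of an orthonormal basis of $V_m$. Then $\|v_m\|\le\sqrt m$, and $|g|\le\|g\|v_m$ almost surely for each $g\in V_m$.

Now take $m=\lceil r^{-2p/(2-p)}\rceil$, and let $\Pi_j$ be the orthogonal projection onto $V_{2^jm}$. Every $h\in H$ equals $\Pi_0h+\sum_{j\ge0}(\Pi_{j+1}-\Pi_j)h$ in $L_2(P)$, and the $j$th term of the sum has norm at most $\sigma_{2^jm}$. If $\|h\|\le r$, all partial sums, and hence $h$, are almost surely bounded in absolute value by

$$G=rv_m+\sum_{j\ge0}\sigma_{2^jm}v_{2^{j+1}m}.$$

Since $p<1$,

$$\|G\|\le r\sqrt m+K\sum_{j\ge0}(2^jm)^{1-1/p}\le Kr^{2(1-p)/(2-p)}.\qquad∎$$

**Proof of Theorem 1.** We treat the two ranges of $p$ separately.

*Case 1.* $p\ge\alpha/(1+\alpha)$. For a finite Borel measure $\mu$ on $\mathbb R$, the set where $\limsup_{t\downarrow0}t^{-\alpha}\mu([z-t,z+t])=\infty$ is $\mathcal H^\alpha$-null (Mattila, 1995, Theorem 6.9). Apply this to the law of $f^*(X)$. For $\mathcal H^\alpha$-almost every $z$ there is a finite $A_z$ with $P\{|f^*-z|\le t\}\le A_zt^\alpha$ for all $t>0$. Splitting according to whether $|h|\le t$ gives

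$$T_z(h)\le A_zt^{1+\alpha}+\|h\|^2/t.$$

Take $t=\|h\|^{2/(2+\alpha)}$ and use (4) and (12).

*Case 2.* $p<\alpha/(1+\alpha)$. Let $G_k$ be the function given by Lemma 10 for $H=\mathcal F-f^*$ and $r=2^{-k}$. Lemma 9 applies with $\nu_k=P$, $s_k=4^{-k(1-p)/(2-p)}$ and $w_k=k^2$. Thus, for $\mathcal H^\alpha$-almost every $z$ and all large $k$,

$$\sup\{T_z(f-f^*):f\in\mathcal F,\ \|f-f^*\|\le2^{-k}\}\le k^2\,4^{-k\tau(\alpha,p)}.$$

For $f$ close to $f^*$, choose $k$ with $2^{-k-1}<\|f-f^*\|\le2^{-k}$ and use (4) and (12). Functions with $\|f-f^*\|$ bounded away from zero are absorbed in $K_d$, because $\Delta R_d\le1$. ∎

Both lower bounds use the following construction. Give $\{0,1\}^{\mathbb N}$ the uniform product measure. A cylinder $I$ of length $|I|=l$ is a set that fixes the first $l$ coordinates. Put $b=B/4$, $\lambda=2^{-1/\alpha}\le1/2$, and

$$\chi_\alpha(x)=b+b(1-\lambda)\sum_{i\ge1}x_i\lambda^{i-1}\in[b,2b].$$

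A cylinder of length $l$ has mass $\lambda^{\alpha l}$, and its image spans an interval of length $b\lambda^l$. For fixed $l$ these intervals have disjoint interiors, so an interval of length at most $b\lambda^l$ meets at most three of them. The law $\mu_\alpha$ of $\chi_\alpha$ therefore satisfies

$$\mu_\alpha(J)\le K(\operatorname{length}J)^\alpha\qquad\text{for all intervals }J. \tag{13}$$

Summing (13) over a cover shows that every set of positive $\mu_\alpha$-measure has positive $\mathcal H^\alpha$-measure.

**Proof of Theorem 2.** Let $X$ be uniform on $\{0,1\}^{\mathbb N}$ and $f^*=\chi_\alpha$. Let $D$ consist of the costs for which $\delta_d$ lies in the range of $\chi_\alpha$. By (13), condition (2) holds and $\mathcal H^\alpha(D)>0$.

With $q$ as in (3), put $a_k=2^{-k(1-q)/q}$, and note that $a_k\le\lambda^k$. Define the convex class

$$\mathcal F=\Big\{f^*+2b\sum_Ic_Ia_{|I|}1_I:\ \sum_I|c_I|\le1\Big\},$$

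where $I$ ranges over all cylinders. Its members are bounded by $B$.

We first bound its entropy. Fix $k_0\ge0$, let $u=2^{-k_0/q}$, and write $j=k-k_0$. Round each of the $2^k$ coefficients of level $k$ toward zero to a multiple of $1/m_k$, where

$$m_k=2^{|j|/2}a_k/u=2^{k+|j|/2-j/q}.$$

Cylinders of equal length are disjoint, so the total error in $L_\infty$ is at most $2b\sum_ka_k/m_k\le Ku$.

The rounded coefficients of level $k$ are described by an integer vector of $\ell_1$ norm at most $m_k$. There are at most $\binom{2^{k+1}+\lfloor m_k\rfloor}{\lfloor m_k\rfloor}$ such vectors. For integers $1\le v\le w$ we have $\log\binom{v+w}v\le v\log(2ew/v)$. Hence, for each $0<\zeta<1$, the logarithm of the count is at most

$$K_\zeta\,2^{k(1-\zeta)}m_k^\zeta=K_\zeta\,2^{k_0}\,2^{j+\zeta(|j|/2-j/q)}.$$

Take $\zeta=3/4$ for $j\ge0$ and $\zeta=q/2$ for $j<0$. Since $q\le1/2$, the last factor is at most $2^{-|j|/8}$. Summing over $k$ gives $\log N(Ku,L_\infty,\mathcal F)\le Ku^{-q}$. So $\mathcal F$ has entropy exponent $q$, and hence also $p$.

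Next fix $d\in D$ with $\delta_d=\chi_\alpha(x)$, and fix $k\ge1$. Let $l$ be the least integer with $\lambda^l\le a_k$. Then $l\ge k$ and $\lambda^l>\lambda a_k$. Let $I\supset I'$ be the cylinders of lengths $k$ and $l$ that contain $x$.

Extend $I'$ by the digits $00$ or by $11$. On one of these two cylinders, $f^*-\delta_d$ has constant sign and absolute value between $b\lambda^l/4$ and $b\lambda^l$. For a suitable sign, the function $f_k=f^*\pm2ba_k1_I$ lies strictly on the other side of $\delta_d$ there. By (10) and (4),

$$\Delta R_d[C(f_k,\delta_d)]\ge\kappa\lambda^l2^{-l}\ge\kappa a_k^{1+\alpha},\qquad 0<\Delta Q(f_k)\le K2^{-k}a_k^2=Ka_k^{(2-q)/(1-q)}.$$

This proves (a).

For (b) and (c), take $q=\alpha/(1+\alpha)$, so that $a_k=\lambda^k$. For (b), keep only $f^*$ and the functions $f^*\pm2b\lambda^{|I|}1_I$. All but $O(u^{-\alpha})$ of them are within $u$ of $f^*$. For (c), allow in $\mathcal F$ only cylinders containing the fixed point $x$. A $u$-net is obtained by keeping the first $O(\log(1/u))$ coefficients and rounding each to precision $\kappa u$. Both classes contain the required functions $f_k$. ∎

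**Proof of Theorem 4.** Fix $k$, and write $n=2^k$ and $r=r_k$. Let $P_n$ be the empirical measure of $X_1,\ldots,X_n$. The proof of (7) combines the exchangeability argument used in stability analysis (see, e.g., Shalev-Shwartz et al., 2010) with the dyadic decomposition of Rademacher and Menshov.

*Step 1: increments.* For $m\in\mathcal N_k$, the definition of $\Gamma_m$ and (6) give

$$\mathbb E[Q_m(f^*)-Q_m(\hat f_m)]\le r^2,\qquad\mathbb E\Delta Q(\hat f_m)\le\mathbb E\Gamma_m+2\inf_{\mathcal F_k}\Delta Q\le3r^2. \tag{14}$$

For $f\in\mathcal F_k$, the segment from $\hat f_m$ to $f$ stays in $\mathcal F_k$, so $Q_m$ has nonnegative derivative along it at $\hat f_m$. Since $\phi''\ge c$,

$$\frac c2\sum_{i\le m}(f-\hat f_m)^2(X_i)\le m[Q_m(f)-Q_m(\hat f_m)]. \tag{15}$$

In particular, the fitted values $\hat f_m(X_i)$, $i\le m$, do not depend on how ties are broken. Permuting the first $m$ observations therefore permutes them. It follows that $\mathbb E\phi(Y_i\hat f_m(X_i))=\mathbb EQ_m(\hat f_m)$ for every $i\le m$.

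Let $l<m$ belong to $\mathcal N_k$, and take $f=\hat f_l$ in (15). As $Q_l(\hat f_l)\le Q_l(\hat f_m)$,

$$\frac{cn}2P_n(\hat f_l-\hat f_m)^2\le\sum_{l<i\le m}\big[\phi(Y_i\hat f_l(X_i))-\phi(Y_i\hat f_m(X_i))\big].$$

For $i>l$, the pair $(X_i,Y_i)$ is independent of $\hat f_l$. Each summand thus has expectation $\mathbb EQ(\hat f_l)-\mathbb EQ_m(\hat f_m)$, which is at most $4r^2$ by (14). Hence

$$\mathbb EP_n(\hat f_l-\hat f_m)^2\le\frac{8r^2}c\cdot\frac{m-l}n. \tag{16}$$

*Step 2: the maximum over a block.* By the binary expansion of $m-n$, each $m\in\mathcal N_k$ is reached from $n$ by steps of the form $n+i2^j\to n+(i+1)2^j$, with at most one step for each $0\le j<k$. By the Cauchy–Schwarz inequality, pointwise on $\mathcal X$,

$$\max_{m\in\mathcal N_k}(\hat f_m-\hat f_n)^2\le k\sum_{j=0}^{k-1}\ \sum_{i\ge0:\,(i+1)2^j<n}\big(\hat f_{n+(i+1)2^j}-\hat f_{n+i2^j}\big)^2.$$

By (16), applying $\mathbb EP_n$ to the right-hand side gives at most $8k^2r^2/c$.

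Choose a nonrandom $\bar f\in\mathcal F_k$ with $\Delta Q(\bar f)\le2r^2$. Then (14) and (15) give $\mathbb EP_n(\hat f_n-\bar f)^2\le6r^2/c$, and (4) gives $\mathbb EP_n(\bar f-f^*)^2\le4r^2/c$. With

$$G_k=\max_{m\in\mathcal N_k}|\hat f_m-f^*|,$$

we conclude that $\mathbb EP_nG_k^2\le Kk^2r^2$. This is (7).

*Step 3: from $P_n$ to $P$.* Assume that $k$ is large enough for $r\le1$. Let $f'$ range over a minimal $r$-net of $\mathcal F_k$ in $L_\infty$, and $z'$ over a minimal $r$-net of $[-B,B]$. By (6), $1/r\le e^k$, and there are at most $Ke^{nr^2}$ such pairs.

For each pair, put $H=|f'-f^*|+2r$ and $\xi=H\,1\{|f^*-z'|\le H\}$. Then $0\le\xi\le M:=2B+2$. The multiplicative Chernoff bound gives

$$\mathbb P\{P_n\xi<P\xi/2\}\le\exp\{-nP\xi/(8M)\}.$$

Apply it to those $\xi$ with $P\xi\ge16Mr^2$. Outside an event of probability at most $Ke^{-nr^2}\le Ke^{-k}$, all pairs satisfy

$$T_{z'}(H)\le2T_{z'}(H;P_n)+16Mr^2.$$

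By the Borel–Cantelli lemma, this almost surely holds for all large $k$.

Given $m\in\mathcal N_k$ and $z\in[-B,B]$, choose $f'$ within $r$ of $\hat f_m$ and $z'$ within $r$ of $z$. Then $|\hat f_m-f^*|+r\le H\le G_k+3r$. Two applications of (11) give

$$\max_{m\in\mathcal N_k}T_z(\hat f_m-f^*)\le2T_z(G_k+4r;P_n)+16Mr^2\qquad\text{for all }z\in[-B,B]. \tag{17}$$

*Step 4: exceptional costs.* By (7), the series $\sum_kk^{-4}r_k^{-2}P_{2^k}(G_k+5r_k)^2$ has finite expectation, so it converges almost surely. On that event, apply Lemma 9 to the functions $G_k+4r_k$, with $\nu_k=P_{2^k}$, $s_k=r_k$ and $w_k=k^4$. Together with (17) and (12), this proves (8). None of the events used depends on $\alpha$. ∎

**Proof of Corollary 5.** Let $h_f=\phi(Yf(X))-\phi(Yf^*(X))$. These variables are uniformly bounded and are Lipschitz in $f$ for the $L_\infty$ norm. By (4), $\mathbb Eh_f^2\le K\,\mathbb Eh_f$. Bernstein's inequality then gives, for each $f$ and $t>0$,

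$$\mathbb P\{\Delta Q(f)-2[Q_n(f)-Q_n(f^*)]>t\}\le e^{-nt/K}.$$

As in the proof of Theorem 18 of Yuan and Wegkamp (2010), take a union bound over a $2^{-k}$-net. Integrating in $t$ gives

$$\mathbb E\Gamma_n\le K\{1+\log N(2^{-k},L_\infty,\mathcal F_k)\}/n.$$

So (6) holds with $r_k^2=K\varepsilon_{2^k}$. Finally, $\varepsilon_{2^k}\le2\varepsilon_n$ for $n\in\mathcal N_k$. ∎

**Proof of Corollary 6.** We use two standard results.

First, for a uniformly bounded class with second moments at most $v$ and $L_2$ bracketing entropy $O(u^{-p})$, $p<2$, the expected supremum of the centered empirical means is at most $Kv^{(2-p)/4}n^{-1/2}$ whenever $v\ge n^{-2/(2+p)}$ (van der Vaart and Wellner, 1996, Lemma 3.4.2). Apply this to the variables $h_f$ multiplied by an independent random sign. It bounds the expected Rademacher average of $\{h_f:\mathbb Eh_f^2\le v\}$ by a sub-root function of $v$. Any constant multiple of this function has a fixed point $v^*=O(n^{-2/(2+p)})$.

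Second, such a bound, for a uniformly bounded class with $\mathbb Eh_f^2\le K\,\mathbb Eh_f$, implies that $\Gamma_n\le K(v^*+t/n)$ with probability at least $1-e^{-t}$, for every $t>0$ (Bartlett, Bousquet and Mendelson, 2005, Theorem 3.3).

Thus (6) holds with $r_k=K2^{-k/(2+p)}$, and Theorem 4 gives the rate. For $\alpha<1$, the set in (9) is then $\mathcal H^{\alpha'}$-null for every $\alpha'\in(\alpha,1]$, so its dimension is at most $\alpha$. For $\alpha=1$, (9) is trivial. ∎

**Proof of Theorem 7.** We place one random prior on infinitely many testing problems, as in Antos and Lugosi (1998). Let $\alpha_1,\alpha_2,\ldots$ list each rational number in $(0,1]$ infinitely often. Put

$$n_j=2^{4^j},\qquad t_j=n_j^{-1/(2+p)},\qquad N_j=\lceil t_j^{-p}\rceil.$$

Let $X=(J,U,W)$, where $\mathbb P(J=j)=2^{-j}$ for $j\ge1$. Given $J=j$, let $U$ and $W$ be independent and uniform on $\{1,\ldots,N_j\}$ and $\{0,1\}^{\mathbb N}$. Let $\mathcal F$ be the convex class of functions

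$$f_\omega(j,i,w)=\chi_{\alpha_j}(w)+bt_j\omega_{ji},\qquad\omega_{ji}\in[-1,1].$$

Since $t_j$ decreases at least geometrically,

$$\log N(u,L_\infty,\mathcal F)\le\sum_{j:\,bt_j>u}N_j\log(3bt_j/u)\le Ku^{-p}.$$

Draw the $\omega_{ji}$ as independent uniform signs, and generate the data with $f^*=f_\omega$. Fix a rational $\alpha\in(0,1]$ and a point $x\in\{0,1\}^{\mathbb N}$. Let $d$ be the cost with $\delta_d=\chi_\alpha(x)$. Below, $j$ ranges over the indices with $\alpha_j=\alpha$.

Let $I_j$ be the shortest cylinder containing $x$ with $\lambda^{|I_j|}\le t_j/2$. Its mass is at least $\kappa t_j^\alpha$. On the set $\{J=j,U=i,W\in I_j\}$, the difference $f^*-\delta_d$ has the sign of $\omega_{ji}$ and absolute value at least $bt_j/2$. Let $e_i$ be the proportion of this set on which $1\{\hat g_{n_j,d}=1\}\ne1\{\omega_{ji}=1\}$, and let $\bar e_j$ be the average of $e_1,\ldots,e_{N_j}$. By (10),

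$$\Delta R_d(\hat g_{n_j,d})\ge\kappa\,2^{-j}t_j^{1+\alpha}\,\bar e_j. \tag{18}$$

Condition on the first $n_j$ observations. The likelihood factorizes over the pairs $(j,i)$, so the signs remain independent. Each $e_i$ is now a function of $\omega_{ji}$ alone, and its two possible values sum to one. Let $q_i\le1/2$ be the smaller of the two posterior probabilities of $\omega_{ji}$. Then $\bar e_j$ has conditional mean at least $N_j^{-1}\sum_iq_i$ and conditional variance at most $1/N_j$.

The functions $f_\omega$ take values in $[0,3B/4]$, so $\eta$ is bounded away from $0$ and $1$. Two laws of the sample that differ only in the sign $\omega_{ji}$ thus have Kullback–Leibler divergence at most

$$Kn_j2^{-j}t_j^2/N_j\le K2^{-j}.$$

By Pinsker's inequality and the convexity of total variation distance, the Bayes error $\mathbb Eq_i$ is at least $1/2-K2^{-j/2}$. Hence $N_j^{-1}\sum_iq_i\to1/2$ in probability. Chebyshev's inequality gives $\mathbb P(\bar e_j\ge1/4)\to1$, so almost surely $\bar e_j\ge1/4$ for infinitely many $j$. As $j/\log n_j\to0$, (18) shows that $\gamma(d)\le(1+\alpha)/(2+p)$ almost surely.

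This holds for every $x$. By Fubini's theorem, for almost every $\omega$ and almost every data sequence, the thresholds $\delta_d$ with $\gamma(d)\le(1+\alpha)/(2+p)$ form a set of $\mu_\alpha$-measure one. By (13), the corresponding costs have positive $\mathcal H^\alpha$-measure.

Fix an $\omega$ for which this holds almost surely for all rational $\alpha$ at once. The sets in the theorem increase with $\alpha$, so the bound on their dimension extends to irrational $\alpha$. ∎

**Proof of Theorem 8.** The conditional risk is now

$$d+(\eta-d)1\{g=-1\}+\theta(1-d/\theta-\eta)1\{g=1\}.$$

Hence (12) holds with $T_{\delta_d}$ replaced by $T_{\psi^{-1}(1-d/\theta)}$. The map $d\mapsto\psi^{-1}(1-d/\theta)$ is bi-Lipschitz. The bounds on $T_z$ in the proofs of Theorems 1 and 4 hold for $\mathcal H^\alpha$-almost every $z$ and do not involve $\theta$, so the conclusions follow as before. ∎
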